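\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\def\abf{{\bf a}}\def\dbf{{\bf d}}\def\pbf{{\bf p}}
\def\Bc{{\cal B}}\def\Dc{{\cal D}}\def\Ic{{\cal I}}\def\Jc{{\cal J}}
\def\Kc{{\cal K}}\def\Lc{{\cal L}}\def\Mc{{\cal M}}\def\Nc{{\cal N}}
\def\Pc{{\cal P}}\def\Sc{{\cal S}}\def\Tc{{\cal T}}\def\Wc{{\cal W}}
\def\nn{\nonumber}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{myDef}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Exact Memory-Rate Tradeoffs under Nonuniform File Popularity: Two Users with Any Placement and Four Users with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum average delivery rate of coded caching when users have equal caches and request files independently from a common popularity distribution. We obtain two exact characterizations, each valid for any number of files, any distribution and any cache size. For $K=2$ users, the Modified Coded Caching Scheme (MCCS) with optimized placement is optimal among all schemes, including those with coded or nonlinear placement, and the tradeoff is the convex envelope of an explicit set of points. This removes the uncoded-placement assumption from the two-user theorem of Deng and Dong, whose popularity-first restriction must also be dropped. For $K=4$ users with uncoded placement, the tradeoff is the value of an explicit linear program. The converse adds three families of inequalities to the known lower bound, and a binary linear delivery scheme meets it asymptotically in the file size for every demand, with or without repeated requests.
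\end{abstract}

\section{Introduction}
Coded caching \cite{MAN} fills user caches before the requests are known, so that one transmission can later serve several users. The \emph{Modified Coded Caching Scheme} (MCCS) \cite{YMA} also omits the transmissions that become unnecessary when requests coincide. For equally popular files, it is optimal under uncoded placement \cite{YMA,Wan}. Without that restriction, the two-user tradeoff is known for the peak rate \cite{MAN,Tian}, and for the average rate under uniform popularity \cite[Remark 4]{YMA2}.

For nonuniform popularity, the general results are approximations \cite{NM,Zhang}, and exact results are few. Sahraei, Quinton and Gastpar \cite{SQG} derived a lower bound for uncoded placement, which we call the \emph{permutation bound}, and attained it for two files. Chang, Peleato and Wang \cite{CPW} allowed any placement and solved the system with two users and two files. For any number of files, Deng and Dong \cite{DD,DDj} showed that the MCCS meets the permutation bound for two users, which settles that case under uncoded placement. For more users, they matched the bound for distinct requests and popularity-first placements. An earlier two-user optimality result is due to Ding and Ong \cite{DO}; we know it only at second hand and believe that it also assumes uncoded placement.

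Two obstacles stand in the way of going further. First, the converses for coded placement in \cite{Tian,YMA2} average over permutations of the files, which nonuniform popularity does not allow. Second, with four users the permutation bound can lie strictly below the best delivery rate of a given placement, as Section~\ref{sec:num} shows. A better delivery scheme alone therefore cannot close the gap for every placement.

In this paper, we strengthen the two-user theorem of \cite{DD} in both directions. For $K=2$, Theorem~\ref{thm:two} shows that no placement, coded or not, improves on the optimized MCCS, whatever the number of files and their popularity. The proof replaces file symmetry by an entropy inequality for each branching on the set of files, and combines these inequalities through Edmonds' branching polytope. For $K=4$, Theorem~\ref{thm:four} gives the exact tradeoff over all uncoded placements and all delivery schemes. We optimize the placement without the popularity-first restriction of \cite{DD}. This is necessary: Section~\ref{sec:num} gives a three-file example in which Theorems 1 and 2 of \cite{DD}, stated with that restriction, do not hold.

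\section{System Model}\label{sec:model}
A server holds independent files $W_n$, $n\in\Nc\triangleq\{1,\ldots,N\}$, each uniform on $F$ bits. It reaches the users in $\Kc\triangleq\{1,\ldots,K\}$ through a noiseless broadcast link. Sizes and entropies are measured in units of $F$ bits.

User $k$ first stores a function $Z_k$ of the files, of size at most $M\in[0,N]$. The placement is \emph{uncoded} if each $Z_k$ is a subset of the file bits. The requests $\dbf=[d_1,\ldots,d_K]$ are then drawn independently from $\pbf=[p_1,\ldots,p_N]$, where $p_1\ge\cdots\ge p_N$. We write $\Dc$ for the set of requested files. The server sends a function $X_\dbf$ of the files, of size $R(\dbf)$, and user $k$ must recover $W_{d_k}$ from $(X_\dbf,Z_k,\dbf)$.

Let $\bar R^*(M)$ be the infimum of $\bar R\triangleq\mathbb{E}_\dbf[R(\dbf)]$ over all $F$ and all schemes. Let $\bar R^*_{\rm u}(M)$ be the infimum over schemes with uncoded placement. We require exact recovery. By Fano's inequality, allowing an error probability that vanishes with $F$ would only add $o(1)$ terms to the converses.

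\section{Cache Placement Optimization for MCCS}\label{sec:prob}
\subsubsection{Cache Placement}
An uncoded placement splits $W_n$ into subfiles $W_{n,\Sc}$, $\Sc\subseteq\Kc$, where $W_{n,\Sc}$ is stored by exactly the users in $\Sc$. Let $a_{n,l}$ be the average size of $W_{n,\Sc}$ over the sets with $|\Sc|=l$. Averaging the cache constraints over the users shows that $\abf=(a_{n,l})$ lies in the set $\Pc(M)$ of nonnegative vectors with
\begin{align}
&\sum_{l=0}^K\binom{K}{l}a_{n,l}=1,\quad n\in\Nc,\label{eq:part}\\
&M(\abf)\triangleq\sum_{n=1}^N\sum_{l=1}^K\binom{K-1}{l-1}a_{n,l}\le M.\label{eq:mem}
\end{align}
Our achievable schemes give $W_{n,\Sc}$ the size $a_{n,|\Sc|}$ exactly. Rational points are dense in $\Pc(M)$, and all rates below are continuous in $\abf$. For achievability we may thus take $\abf$ rational and $F$ arbitrarily large, with every string a whole number of bits.

\subsubsection{Content Delivery}
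Throughout, $\oplus$ denotes bitwise XOR after padding shorter strings with zeros. The MCCS picks one requester of each file in $\Dc$. It sends $\bigoplus_{k\in\Sc}W_{d_k,\Sc\setminus\{k\}}$ for each $\Sc$ that contains a picked user.

For $K=2$, put $u_n\triangleq a_{n,0}$ and $x_n\triangleq a_{n,1}$. Each pair $(u_n,x_n)$ ranges over a triangle with vertices $(1,0)$, $(0,\frac12)$ and $(0,0)$. At these vertices we call the file \emph{uncached}, \emph{split} and \emph{full}, respectively. We have $M(\abf)=\sum_n(1-u_n-x_n)$ and, with $q(p)\triangleq2p-p^2$,
\begin{align}\label{eq:mccs}
\bar R_{\rm MCCS}(\abf)=\sum_nq(p_n)u_n+\mathbb{E}_\dbf[\max\{x_{d_1},x_{d_2}\}].
\end{align}

\subsubsection{Cache Placement Optimization}
The optimized MCCS solves
\[
\textbf{Q0:}\quad\min_{\abf\in\Pc(M)}\bar R_{\rm MCCS}(\abf).
\]
Let $\Phi$ be the lower convex envelope of the memory-rate points
\begin{align}\label{eq:pts}
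\Big(\frac{i+j}{2},\ \frac12\,q\Big(\sum_{n=i+1}^jp_n\Big)+\sum_{n=j+1}^Nq(p_n)\Big)
\end{align}
for integers $0\le i\le j\le N$. It is convex and nonnegative with $\Phi(N)=0$, and hence nonincreasing.

\begin{lemma}\label{lem:env}
For $K=2$, the value of {\bf Q0} is $\Phi(M)$.
\end{lemma}
\begin{IEEEproof}
The point \eqref{eq:pts} is obtained by making files $1,\ldots,i$ full, files $i+1,\ldots,j$ split, and the rest uncached. As \eqref{eq:mccs} is convex and $M(\abf)$ is linear, the value is at most $\Phi(M)$.

Conversely, fix $\abf$ and draw $\tau$ uniformly from $[0,1)$. Make file $n$ split if $\tau<2x_n$, uncached if $2x_n\le\tau<2x_n+u_n$, and full otherwise. This preserves $u_n$, $x_n$ and every $\max\{x_n,x_m\}$ in expectation, and so it preserves the expected memory and rate. Each outcome has rate
\[
\tfrac12q(P)+\sum_{n\text{ uncached}}q(p_n),
\]
where $P$ is the total popularity of the split files.

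If $n<m$ and file $n$ has less memory than file $m$, exchange their roles. When $m$ was full, the rate does not grow, because $q$ increases on $[0,1]$. Otherwise $m$ was split and $n$ was uncached. With $\delta=p_n-p_m$, the rate then changes by
\[
\tfrac12[q(P+\delta)-q(P)]-[q(p_m+\delta)-q(p_m)]\le0,
\]
because $P\ge p_m$ and $q$ is also concave. Repeated exchanges lead to a point \eqref{eq:pts} with the same memory. Jensen's inequality now gives $\bar R_{\rm MCCS}(\abf)\ge\Phi(M(\abf))\ge\Phi(M)$.
\end{IEEEproof}

\section{Converse Bounds}\label{sec:lb}
We derive one bound for two users with any placement, and another for any number of users with uncoded placement.

\subsection{Two Users with Any Placement}
Fix a two-user scheme. For files $n\ne m$, define
\begin{align*}
I_n&\triangleq\tfrac12[I(W_n;Z_1)+I(W_n;Z_2)],\\
J_{nm}&\triangleq I(W_m;Z_1,Z_2\mid W_n).
\end{align*}
Both lie in $[0,1]$. Let $\Delta\triangleq M-\sum_nI_n$ be the memory not accounted for by individual files. An uncoded placement has $J_{nm}\le2I_m$, whereas a coded one need not. The next lemma limits the excess in terms of $\Delta$.

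\begin{myDef}[Branching]
A branching on $\Nc$ is a set of arcs $(n,m)$, $n\ne m$, that contains no cycle and has at most one arc entering each vertex.
\end{myDef}

\begin{lemma}\label{lem:br}
Every branching $\Bc$, including the empty one, satisfies
\begin{align}\label{eq:br}
\sum_{(n,m)\in\Bc}(J_{nm}-2I_m)\le2\Delta.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\Tc$ be the set of vertices entered by an arc, and let $\Sc=\Nc\setminus\Tc$. List the files with $\Sc$ first and with every arc pointing forward. The files are independent, so conditioning on further files other than $W_m$ cannot decrease $I(W_m;Z_1,Z_2\mid W_n)$. Conditioning on all files listed before $m$ and using the chain rule, we obtain
\[
\sum_{(n,m)\in\Bc}J_{nm}\le I(W_\Tc;Z_1,Z_2\mid W_\Sc)\le\sum_{k=1}^2H(Z_k\mid W_\Sc).
\]
Independence also gives
\[
H(Z_k\mid W_\Sc)\le M-I(W_\Sc;Z_k)\le M-\sum_{n\in\Sc}I(W_n;Z_k).
\]
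Hence $\sum_\Bc J_{nm}\le2M-2\sum_{n\in\Sc}I_n=2\Delta+2\sum_{m\in\Tc}I_m$.
\end{IEEEproof}

We use the following theorem of Edmonds \cite{Edm}. Nonnegative arc weights $\xi_{nm}$ form a convex combination of indicator vectors of branchings if and only if
\begin{align}\label{eq:edm}
\sum_{n\ne m}\xi_{nm}\le1,\qquad\sum_{n,m\in\Sc,\,n\ne m}\xi_{nm}\le|\Sc|-1
\end{align}
hold for each vertex $m$ and each $\Sc\subseteq\Nc$ with $|\Sc|\ge2$, respectively.

Let $\mu=(\mu_{nm})_{n\ne m}$ be nonnegative with $\mu_{nm}+\mu_{mn}=1$. Put $b_{nm}\triangleq2p_np_m\mu_{nm}$ and
\[
\alpha_n\triangleq p_n^2+\sum_{m\ne n}b_{nm},\qquad\beta_n\triangleq\sum_{m\ne n}b_{mn}.
\]
Note that $\alpha_n+\beta_n=q(p_n)$.

\begin{lemma}\label{lem:dual}
For each such $\mu$ and each $\lambda>0$, every two-user scheme satisfies
\begin{align}\label{eq:dual}
\bar R+\lambda M\ge\sum_n\min\Big\{\alpha_n+\beta_n,\ \frac{\alpha_n+\lambda}{2},\ \lambda\Big\}.
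\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: bounding the rate.} Suppose user $k$ requests $n$ and the other user requests $m\ne n$. As in \cite[Lemma 2]{YMA2},
\begin{align*}
R(\dbf)&\ge H(X_\dbf\mid Z_k)=H(W_n\mid Z_k)+H(X_\dbf\mid W_n,Z_k)\\
&\ge H(W_n\mid Z_k)+H(W_m\mid W_n,Z_1,Z_2).
\end{align*}
Averaging over $k$ gives
\[
\tfrac12[R(n,m)+R(m,n)]\ge(1-I_n)+(1-J_{nm}).
\]
Likewise, $R(n,n)\ge1-I_n$. We add these inequalities with weights $b_{nm}$ and $p_n^2$ to get
\begin{align}\label{eq:step1}
\bar R\ge\sum_n\alpha_n(1-I_n)+\sum_{n\ne m}b_{nm}(1-J_{nm}).
\end{align}

\emph{Step 2: choosing a mixture of branchings.} Define
\[
\eta_m\triangleq\min\{\beta_m,\tfrac12(\lambda-\alpha_m)^+\},\qquad\eta_{nm}\triangleq b_{nm}\eta_m/\beta_m,
\]
with $\eta_{nm}=0$ if $\beta_m=0$. Then $\eta_{nm}\le b_{nm}$, and the arcs entering $m$ have total weight $\eta_m\le\lambda/2$. We claim that $\xi_{nm}=2\eta_{nm}/\lambda$ satisfies \eqref{eq:edm}. Only the second condition remains to be checked.

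Fix $\Sc$ with $s=|\Sc|\ge2$, and let $P=\sum_{n\in\Sc}p_n$. Let $\eta[\Sc]$ and $b[\Sc]$ be the sums over arcs with both ends in $\Sc$. By the definitions and the Cauchy--Schwarz inequality,
\[
b[\Sc]=P^2-\sum_{n\in\Sc}p_n^2\le\frac{s-1}{s}P^2,\qquad\sum_{n\in\Sc}\alpha_n\ge P^2.
\]
We need $\eta[\Sc]\le\lambda(s-1)/2$, and there are three cases.
\begin{itemize}
\item If $P^2\le\lambda$, then $\eta[\Sc]\le b[\Sc]\le\lambda(s-1)/s$, which suffices since $s\ge2$.
\item If $\alpha_m\ge\lambda$ for some $m\in\Sc$, then $\eta_m=0$. Each of the other $s-1$ vertices receives at most $\lambda/2$.
\item Otherwise, $\eta[\Sc]\le\frac12\sum_{m\in\Sc}(\lambda-\alpha_m)\le\frac12(\lambda s-P^2)$, and $P^2>\lambda$.
\end{itemize}
This proves the claim. Averaging \eqref{eq:br} over the resulting mixture of branchings yields
\begin{align}\label{eq:step2}
\sum_{n\ne m}\eta_{nm}(J_{nm}-2I_m)\le\lambda\Delta.
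\end{align}

\emph{Step 3: combining.} Since $J_{nm}\le1$, we may replace $b_{nm}$ by $\eta_{nm}$ in the last sum of \eqref{eq:step1}. Then \eqref{eq:step2} and $M=\Delta+\sum_nI_n$ give
\[
\bar R+\lambda M\ge\sum_n\big[\alpha_n(1-I_n)+\eta_n(1-2I_n)+\lambda I_n\big].
\]
If $\alpha_n\ge\lambda$, then $\eta_n=0$ and the $n$th term is at least $\lambda$. Otherwise, the coefficient $\lambda-\alpha_n-2\eta_n$ of $I_n$ is nonnegative. The term is then at least $\alpha_n+\eta_n=\min\{\alpha_n+\beta_n,(\alpha_n+\lambda)/2\}$.
\end{IEEEproof}

\subsection{Any Number of Users with Uncoded Placement}
The permutation bound \cite{SQG,DD} is
\begin{align}\label{eq:perm}
R_{\rm lb}(\Dc;\abf)\triangleq\max_\pi\sum_{i=1}^{|\Dc|}\sum_{l=0}^{K-1}\binom{K-i}{l}a_{\pi(i),l},
\end{align}
where $\pi$ ranges over the orderings of $\Dc$. It follows a single chain of decoding users. We start several chains and recombine what remains by submodularity, a technique from index coding \cite{BKL}.

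Fix $\dbf$, a nonempty set $\Lc\subseteq\Kc$, and linear orders $\prec_1,\ldots,\prec_{|\Lc|}$ of $\Kc$. For a subfile index $(n,\Sc)$, let
\begin{align*}
\omega(n,\Sc)&\triangleq|\{k\in\Lc\setminus\Sc:d_k=n\}|,\\
\nu(n,\Sc)&\triangleq|\{k\in\Lc\setminus\Sc:d_k\ne n\}|.
\end{align*}
An order \emph{collects} $(n,\Sc)$ if some user requesting $n$ comes strictly before all members of $\Sc$. Let $\kappa(n,\Sc)$ be the number of $j\le\nu(n,\Sc)$ for which $\prec_j$ collects $(n,\Sc)$. Define $R_{\rm c}(\dbf;\abf)$ as the maximum, over $\Lc$ and the orders, of
\begin{align}\label{eq:form}
\frac1{|\Lc|}\sum_{n,\Sc}\big[\omega(n,\Sc)+\kappa(n,\Sc)\big]a_{n,|\Sc|}.
\end{align}
Suppose $\prec_1$ begins with one requester of each of $\pi(1),\pi(2),\ldots$, and $\Lc$ consists of its first user. Then \eqref{eq:form} is the sum in \eqref{eq:perm}. Thus $R_{\rm c}\ge R_{\rm lb}$.

\begin{lemma}\label{lem:unc}
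In any scheme with uncoded placement, the average rate over the $K!$ rearrangements of $\dbf$ is at least $R_{\rm c}(\dbf;\abf)$. Consequently, $\bar R^*_{\rm u}(M)$ is at least the value of
\[
\textbf{Q1:}\quad\min_{\abf\in\Pc(M)}\mathbb{E}_\dbf[R_{\rm c}(\dbf;\abf)],
\]
which is a linear program in epigraph form.
\end{lemma}
\begin{IEEEproof}
For a set $\Mc$ of subfile indices, let $\|\Mc\|$ be the total size of those subfiles. Let $h(\Mc)$ be the entropy of $X_\dbf$ given all subfiles outside $\Mc$. The function $h$ is nonnegative, nondecreasing and at most $R(\dbf)$. It is submodular because the subfiles are independent. Put
\begin{align*}
\Wc_k&=\{(d_k,\Sc):k\notin\Sc\},\\
\Ic_k&=\{(n,\Sc):n\ne d_k,\ k\notin\Sc\}.
\end{align*}
The subfiles outside $\Wc_k\cup\Ic_k$ form the cache of user $k$, so together with $X_\dbf$ they determine $W_{d_k}$. Therefore
\begin{align}
h(\Mc)&\ge h(\Mc\cap(\Wc_k\cup\Ic_k))\nn\\
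&=\|\Mc\cap\Wc_k\|+h(\Mc\cap\Ic_k).\label{eq:peel}
\end{align}
In particular, $|\Lc|R(\dbf)\ge\sum_{k\in\Lc}[\|\Wc_k\|+h(\Ic_k)]$. The terms $\|\Wc_k\|$ count each subfile $\omega$ times.

In the family $(\Ic_k)_{k\in\Lc}$, repeatedly replace two incomparable sets by their union and intersection. This keeps the number of sets containing each index and does not increase the sum of $h$. It strictly increases the sum of squared cardinalities, so the process ends. The final family is the chain of sets $\Mc_j=\{(n,\Sc):\nu(n,\Sc)\ge j\}$. Hence
\[
\sum_{k\in\Lc}h(\Ic_k)\ge\sum_{j=1}^{|\Lc|}h(\Mc_j).
\]
Now apply \eqref{eq:peel} to $\Mc_j$ for all users in turn, in the order $\prec_j$. A collected index survives until the first requester of its file is reached, and is counted there. This proves that $R(\dbf)$ is at least \eqref{eq:form}, with the actual size of $W_{n,\Sc}$ in place of $a_{n,|\Sc|}$.

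Finally, relabel the users in $\dbf$, $\Lc$ and the orders in all $K!$ ways, and average. Each actual size is replaced by $a_{n,|\Sc|}$. The last statement follows because the rearrangements of $\dbf$ are equally likely.
\end{IEEEproof}

\section{Memory-Rate Tradeoff Characterization}\label{sec:exact}
We now show that Lemma~\ref{lem:dual} is tight for $K=2$ and that Lemma~\ref{lem:unc} is tight for $K=4$.

\subsection{$K=2$, Any Placement}
\begin{theorem}\label{thm:two}
For $K=2$ and any $N$, $\pbf$ and $M\in[0,N]$,
\[
\bar R^*(M)=\bar R^*_{\rm u}(M)=\Phi(M).
\]
Thus the MCCS with the placement from {\bf Q0} is optimal among all caching schemes.
\end{theorem}
\begin{IEEEproof}
Achievability is Lemma~\ref{lem:env}. For the converse, fix $\lambda>0$. By \eqref{eq:mccs}, $\bar R_{\rm MCCS}(\abf)+\lambda M(\abf)$ is the maximum over $\mu$ of
\[
\sum_n\big[(\alpha_n+\beta_n)u_n+\alpha_nx_n+\lambda(1-u_n-x_n)\big].
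\]
This expression is affine in each of $\abf$ and $\mu$. For fixed $\mu$, its minimum over $\Pc(N)$, a product of triangles, is the right side of \eqref{eq:dual}. We maximize \eqref{eq:dual} over $\mu$ and apply the minimax theorem. Every scheme therefore satisfies
\begin{align*}
\bar R+\lambda M&\ge\min_{\abf\in\Pc(N)}[\bar R_{\rm MCCS}(\abf)+\lambda M(\abf)]\\
&\ge\min_{M'\in[0,N]}[\Phi(M')+\lambda M'].
\end{align*}
If $\Phi(M)=0$, there is nothing to prove. Otherwise $\Phi$ has a supporting line at $M$ with slope $-\lambda<0$, and this $\lambda$ gives $\bar R\ge\Phi(M)$.
\end{IEEEproof}

\begin{Remark}\label{rem:sharp}
The identity $\bar R^*=\bar R^*_{\rm u}$ does not extend to any $K\ge3$. Take two equally popular files and $M=1/K$. The coded placement of \cite{CFL} has rate $2-\frac2K$ when both files are requested, and rate $1$ otherwise. The optimal scheme with uncoded placement \cite{YMA} has rates $2-\frac3{2K}$ and $1-\frac1{2K}$. On average, coding saves $(1-2^{2-K})/(2K)>0$.
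\end{Remark}

\subsection{$K=4$, Uncoded Placement}
Write $x_n,y_n,z_n$ for $a_{n,1},a_{n,2},a_{n,3}$, and define
\begin{align*}
f_n&\triangleq3x_n+3y_n+z_n,&g_n&\triangleq2x_n+y_n,\\
\hat x_{nm}&\triangleq\max\{x_n,x_m\},&u&\triangleq\textstyle\sum_{n\in\Dc}a_{n,0}.
\end{align*}
Then $R_{\rm lb}=u+\max_\pi[f_{\pi(1)}+g_{\pi(2)}+x_{\pi(3)}]$, where terms beyond position $|\Dc|$ are omitted. Let
\begin{align}\label{eq:R4}
R_4(\dbf;\abf)\triangleq\begin{cases}
R_{\rm lb},&|\Dc|\le2,\\
\max\{R_{\rm lb},u+T_1\},&|\Dc|=3,\\
\max\{R_{\rm lb},u+T_2,u+T_3\},&|\Dc|=4.
\end{cases}
\end{align}
For $\Dc=\{A,B,C\}$, with file $A$ requested twice,
\[
T_1\triangleq f_A+\tfrac32(x_B+x_C)+\max\{y_B,y_C\}.
\]
For $|\Dc|=4$, with maxima over the orderings $(i,j,k,l)$ of $\Dc$,
\begin{align*}
T_2&\triangleq\max\tfrac12\big[f_i+f_j+3x_k+2y_k+\hat x_{il}+\hat x_{jl}+\hat x_{kl}\big],\\
T_3&\triangleq\max\tfrac13\Big[f_i+f_j+f_k+3x_l+3y_l+\!\!\sum_{\substack{n,m\in\Dc\\n<m}}\!\!\hat x_{nm}\Big].
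\end{align*}

\begin{theorem}\label{thm:four}
For $K=4$ and any $N$, $\pbf$ and $M\in[0,N]$,
\[
\bar R^*_{\rm u}(M)=\min_{\abf\in\Pc(M)}\mathbb{E}_\dbf[R_4(\dbf;\abf)].
\]
Moreover, $R_4=R_{\rm c}$, so this is the linear program {\bf Q1}. Binary linear delivery attains its value as $F\to\infty$.
\end{theorem}

In the next two subsections we prove, for every $\dbf$, that
\begin{itemize}
\item[(i)] $R_{\rm c}(\dbf;\abf)\ge R_4(\dbf;\abf)$, and
\item[(ii)] $R_4(\dbf;\abf)F+2$ bits suffice under the placement $\abf$.
\end{itemize}
Since $R_4$ is unchanged by rearranging $\dbf$, (ii) and Lemma~\ref{lem:unc} give $R_{\rm c}\le R_4$. The theorem then follows from (i), (ii) and Lemma~\ref{lem:unc}.

In (ii), the server always begins by sending $W_{n,\emptyset}$, $n\in\Dc$, at rate $u$. It then forms an intermediate vector $V$ and compresses it by the following lemma. The idea is that of local coloring in index coding \cite{SDL}.

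\begin{lemma}\label{lem:comp}
Let $V$ be a binary linear function of the files. Let $r_kF$ be the rank of this function when the bits cached by user $k$ are set to zero. Then all four users can recover $V$ from a linear message of $\max_kr_kF+2$ bits.
\end{lemma}
\begin{IEEEproof}
User $k$ can compute the contribution of its cache to $V$. The rest of $V$ lies in a known subspace of dimension $r_kF$. A uniformly random binary matrix $G$ with $\max_kr_kF+2$ rows maps some nonzero vector of this subspace to zero with probability less than $1/4$. Hence some $G$ is injective on all four subspaces, and the server sends $GV$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:four}: Distinct Requests}
Index each requested file by its requester. Let $s_{ij}\triangleq\hat x_{ij}-x_i$ and
\[
e_l\triangleq f_l+\sum_{j<k;\ j,k\ne l}\hat x_{jk}.
\]
For a user $i$ and a nonempty $\Lc\subseteq\Kc\setminus\{i\}$, put $\Jc=\{j\ne i:\Lc\ne\{j\}\}$ and
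\begin{align}\label{eq:gamma}
\Gamma(i,\Lc)\triangleq y_i+\frac1{|\Lc|}\Big(\sum_{l\in\Lc}e_l-\sum_{j\in\Jc}s_{ij}\Big).
\end{align}
For $\Kc=\{i,j,k,l\}$, we have $\Gamma(i,\{l\})=f_l+g_i+\hat x_{jk}$, whose maximum is $R_{\rm lb}-u$. Expanding \eqref{eq:gamma} for $|\Lc|=2$ and $|\Lc|=3$ gives the expressions maximized in $T_2$ and $T_3$. Thus
\[
\rho\triangleq R_4-u=\max_{i,\Lc}\Gamma(i,\Lc).
\]

\emph{Proof of (i).} Fix $i$ and $\Lc$. Let every order list the users by decreasing $x$, except that $\prec_1$ moves $i$ to the front. We evaluate the sum in \eqref{eq:form}.

Each $(n,\emptyset)$, $n\in\Dc$, has $\omega+\kappa=|\Lc|$, which contributes $|\Lc|u$. The remaining $\omega$ terms contribute $\sum_{l\in\Lc}f_l$. For the remaining $\kappa$ terms, consider $(k,\Sc)$ with $k\notin\Sc\ne\emptyset$. With $\Tc=\Sc\cup\{k\}$, we have $\nu=|\Lc\setminus\Tc|$.
\begin{itemize}
\item If $\Tc=\Kc$, then $\nu=0$.
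\item If $\Tc=\Kc\setminus\{l\}$, then $\nu=1$ for $l\in\Lc$, and $\nu=0$ otherwise. In the first case $i\in\Tc$, and $\prec_1$ collects only the subfile wanted by $i$. The total is $|\Lc|y_i$.
\item If $\Tc=\{j,k\}$, each order collects one of the two subfiles. Its size is $\hat x_{jk}$, except that $\prec_1$ collects size $x_i$ when $i\in\Tc$. The order $\prec_1$ is used for $\{i,j\}$ exactly when $j\in\Jc$. The total is $\sum_{l\in\Lc}(e_l-f_l)-\sum_{j\in\Jc}s_{ij}$.
\end{itemize}
Hence \eqref{eq:form} equals $u+\Gamma(i,\Lc)$.

\emph{Proof of (ii).} Assign a block of length $\hat x_{jk}$ to each pair $\{j,k\}$, and a block of length $c_l\triangleq\rho-e_l$ to each triple $\Kc\setminus\{l\}$. These lengths are nonnegative: if $i$ has the largest $x$ in $\Kc\setminus\{l\}$, then $\rho\ge\Gamma(i,\{l\})=y_i+e_l$.

For each user $i$, we place the bits of $W_{i,\Sc}$, with $i\notin\Sc$ and $|\Sc|\in\{1,2\}$, in distinct positions of the blocks $\Tc\ni i$. As in \cite{IZY}, a bit may use any block with $\Tc\setminus\{i\}\subseteq\Sc$. First put $W_{i,\{j\}}$ in block $\{i,j\}$, which leaves free length $s_{ij}$.

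There remain the three subfiles $W_{i,\Kc\setminus\{i,l\}}$, $l\ne i$, each of size $y_i$. Subfile $l$ may use the triple $\Kc\setminus\{l\}$ and the free positions of the pairs $\{i,j\}$, $j\ne l$. By Hall's theorem, these subfiles fit if
\[
|\Lc|y_i\le\sum_{l\in\Lc}c_l+\sum_{j\in\Jc}s_{ij}
\]
for every nonempty $\Lc\subseteq\Kc\setminus\{i\}$. This condition is exactly $\rho\ge\Gamma(i,\Lc)$, so it holds.

In each block, XOR the strings placed by its users, with unused positions set to zero. Let $V$ consist of these blocks and the four subfiles $W_{i,\Kc\setminus\{i\}}$. User $k$ has cached all other users' strings in each block $\Tc\ni k$, so it decodes its file from $V$.

Now set the cache of user $k$ to zero. The blocks $\Tc\ni k$ and the four appended subfiles then depend only on bits wanted by $k$, of total size $f_k$. The other blocks have total length $e_k-f_k+c_k$. Thus $r_k\le e_k+c_k=\rho$, and Lemma~\ref{lem:comp} gives (ii).

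\subsection{Proof of Theorem~\ref{thm:four}: Repeated Requests}
We first merge the needs of users with a common request, using the linear dependence behind the MCCS \cite{YMA}. Let $\Omega$ be the set of users requesting file $n$, and fix $k_0\in\Omega$. For $|\Tc|\ge2$, define
\[
Y_\Tc\triangleq\bigoplus_{k\in\Tc\cap\Omega}W_{n,\Tc\setminus\{k\}}.
\]
A user $k\in\Omega$ obtains $W_{n,\Tc\setminus\{k\}}$ from $Y_\Tc$ whenever $k\in\Tc$. A user $j\notin\Omega$ can compute $Y_\Tc$ from its cache whenever $j\in\Tc$. For $k_0\notin\Tc$,
\[
Y_\Tc=\bigoplus_{k\in\Tc\cap\Omega}Y_{(\Tc\cup\{k_0\})\setminus\{k\}},
\]
since each subfile on the right whose index contains $k_0$ appears twice. So the users in $\Omega$ need only the \emph{description} $(Y_\Tc:k_0\in\Tc)$, of size $f_n$. A user outside $\Omega$ knows all of it except two pair strings and one triple string, of total size $g_n$.

\subsubsection{At Most Two Files}
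Claim (i) is $R_{\rm c}\ge R_{\rm lb}$. For (ii), we follow the two-stage design of \cite{SQG} and let $V$ consist of the descriptions of the requested files. A requester $k$ of $n$ has $r_k\le f_n$ if $\Dc=\{n\}$, and $r_k\le f_n+g_m$ if $\Dc=\{n,m\}$. In both cases $r_k\le R_{\rm lb}-u$, and Lemma~\ref{lem:comp} applies.

\subsubsection{Three Files}
Let $\dbf=[A,A,B,C]$. We abbreviate $W_{B,\{1,4\}}$ as $B_{14}$, and similarly for other subfiles.

\emph{Proof of (i).} Take $\Lc=\{1,2\}$, with $\prec_1$ the order $(3,4,1,2)$ and $\prec_2$ the order $(4,3,1,2)$. In the sum in \eqref{eq:form}, the subfiles cached by nobody contribute $2u$, and the rest of file $A$ contributes $2f_A$. Each of
\[
B_1,\ B_2,\ B_4,\ B_{14},\ B_{24},\ C_1,\ C_2,\ C_3
\]
has $\kappa=1$. The last is collected by $\prec_2$ and the others by $\prec_1$. Hence $R_{\rm c}\ge u+f_A+\frac32(x_B+x_C)+y_B$. Exchanging the roles of users $3$ and $4$ gives the same bound with $y_C$.

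\emph{Proof of (ii).} Assume $x_C\ge x_B$ without loss of generality. Take the description of $A$ with $k_0=1$, and group its strings by $\Tc\cap\{3,4\}$ into $Y^\emptyset$, $Y^3$, $Y^4$ and $Y^{34}$. Their sizes are $x_A$, $x_A+y_A$, $x_A+y_A$ and $y_A+z_A$. User $3$ knows $Y^3$ and $Y^{34}$, and user $4$ knows $Y^4$ and $Y^{34}$.

For $k=1,2$, split $B_{k4}$ into $(B'_{k4},B''_{k4})$, where $B'_{k4}$ has size
\[
t\triangleq\min\{y_B,(x_C-x_B)/2\}.
\]
With parentheses denoting concatenation, let $V$ consist of
\begin{align*}
V_1:\ &Y^\emptyset,\quad Y^{34},\quad B_{124},\quad C_{123};\\
V_2:\ &B_1\oplus B_2,\quad(B_1,B_{12})\oplus Y^3;\\
V_3:\ &C_1\oplus C_2,\quad(C_1,C_{12})\oplus Y^4;\\
V_4:\ &(B_4,B'_{14},B'_{24})\oplus C_3,\quad B''_{14}\oplus C_{13},\quad B''_{24}\oplus C_{23}.
\end{align*}

We first check that $V$ suffices. Users $1$ and $2$ know $B_{12}$ and $C_{12}$, and each knows or can recover $B_1$ and $C_1$. They therefore obtain the whole description of $A$. User $3$ cancels $Y^3$ from $V_2$ and the subfiles of $C$ from $V_4$. User $4$ cancels $Y^4$ from $V_3$ and the subfiles of $B$ from $V_4$. Together with $V_1$, this completes their files.

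Next, set the cache of user $3$ to zero. Apart from $Y^\emptyset$ and $V_3$, the vector $V$ then depends only on missing bits of $B$, of total size $f_B$. So
\begin{align*}
r_3&\le f_B+x_A+x_C+\max\{x_A+y_A,x_C+y_C\}\\
&=f_B+\max\{g_A+x_C,g_C+x_A\}\le R_{\rm lb}-u.
\end{align*}
The same count, with $V_2$ in place of $V_3$ and with $B$ and $C$ exchanged, gives $r_4\le R_{\rm lb}-u$.

Finally, set the cache of user $1$ to zero. Then $V_1,V_2,V_3$ depend only on the description of $A$ and on $B_2,C_2$. In $V_4$, the first string has length $x_C$, the second vanishes, and the third has length $\max\{y_B-t,y_C\}$. Hence
\begin{align*}
r_1&\le f_A+x_B+2x_C+\max\{y_B-t,y_C\}\\
&=f_A+\max\{\tfrac32(x_B+x_C)+y_B,\ g_C+x_B\},
\end{align*}
which is at most $R_4-u$. For user $2$, the count is the same, with $B_1,C_1$ in place of $B_2,C_2$ and the last two strings of $V_4$ exchanged. Lemma~\ref{lem:comp} gives (ii), and Theorem~\ref{thm:four} is proved.\hfill$\blacksquare$

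\begin{Remark}
The proof of Theorem~\ref{thm:four} uses only that the distribution of $\dbf$ is invariant under permutations of the users. For $K=4$, it therefore also covers the distinct-request setting of \cite[Theorem 3]{DD}, now over all uncoded placements.
\end{Remark}

\begin{Remark}
Unequal file sizes, considered in \cite{DDj}, need no new argument. If $W_n$ has size $\sigma_n$, the right side of \eqref{eq:part} becomes $\sigma_n$, and Theorem~\ref{thm:four} is unchanged. For $K=2$, the terms $1-I_n$ and $1-J_{nm}$ become $\sigma_n-I_n$ and $\sigma_m-J_{nm}$. The $n$th triangle and the $n$th summand of \eqref{eq:dual} are both scaled by $\sigma_n$. Thus $\bar R^*(M)$ is still the value of {\bf Q0}, although \eqref{eq:pts} no longer applies.
\end{Remark}

\section{Numerical Examples}\label{sec:num}
\emph{Two users.} Let $N=3$ and $\pbf=[\frac35,\frac15,\frac15]$. By Theorem~\ref{thm:two}, the optimal tradeoff has the corner points
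\[
(0,\tfrac{39}{25}),\quad(1,\tfrac{18}{25}),\quad(\tfrac32,\tfrac12),\quad(2,\tfrac8{25}),\quad(3,0).
\]
At $M=2$, file $1$ is full and the other two are split.

A popularity-first placement in the sense of \cite{DD} has $a_{n,l}\ge a_{n+1,l}$ for all $l\ge1$. Then $x_1\ge x_2\ge x_3$, and the last term of \eqref{eq:mccs} is
\[
\tfrac1{25}(21x_1+3x_2+x_3)\ge\tfrac13(x_1+x_2+x_3).
\]
Also $q(p_n)\ge\frac9{25}>\frac13$. At $M=2$, such a placement therefore has rate at least $\frac13\sum_n(u_n+x_n)\ge\frac13>\frac8{25}$. For two users, \eqref{eq:mccs} equals the expected permutation bound at every $\abf$. So the restriction raises both the optimized bound and the optimized MCCS rate, contrary to Theorems 1 and 2 of \cite{DD}. Their conclusion that the MCCS is optimal holds once the restriction is removed.

\emph{Four users.} Table~\ref{tab} compares delivery rates for fixed placements and demands. In Cases 1 and 2, three users request files with $a_{n,2}=\frac16$, and the fourth requests a file with $a_{n,1}=\frac14$. Two of the requests coincide in Case 1, and all are distinct in Case 2. In Case 3, the requests are distinct. Three files have $(x,y,z)=(\frac1{16},0,\frac3{16})$, and the fourth has $(x,y,z)=(0,\frac18,0)$ and $a_{n,4}=\frac14$. In that case $T_2=\frac{19}{32}<T_3$. The table shows that none of $T_1,T_2,T_3$ can be dropped from \eqref{eq:R4}.

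\begin{table}[h]
\centering
\caption{Delivery rates for $K=4$}\label{tab}
\begin{tabular}{ccccc}
\toprule
Case&$R_{\rm lb}$&Optimal rate $R_4$&Active term&MCCS\\
\midrule
1&$1$&$25/24$&$T_1$&$17/12$\\
2&$1$&$25/24$&$T_2$&$17/12$\\
3&$9/16$&$5/8$&$T_3$&$15/16$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined two memory-rate tradeoffs for equal caches, any number of files and any common popularity distribution. With two users, coded placement does not reduce the optimal average rate, and the optimized MCCS is optimal among all schemes. With four users and uncoded placement, the tradeoff is the value of the linear program {\bf Q1}. The bound {\bf Q1} holds for every $K$, but we have not determined whether it is tight for $K\ge5$. By Remark~\ref{rem:sharp}, a general solution over all placements for $K\ge3$ must use coded caches.

\begin{thebibliography}{99}
\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, 2014.
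\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Wan} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE ITW}, 2016.
\bibitem{Tian} C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, 2018.
\bibitem{YMA2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, 2019; arXiv:1702.04563.
\bibitem{NM} U.~Niesen and M.~A. Maddah-Ali, ``Coded caching with nonuniform demands,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{Zhang} J.~Zhang, X.~Lin, and X.~Wang, ``Coded caching under arbitrary popularity distributions,'' \emph{IEEE Trans. Inf. Theory}, 2018.
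\bibitem{SQG} S.~Sahraei, P.~Quinton, and M.~Gastpar, ``The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{CPW} C.-H. Chang, B.~Peleato, and C.-C. Wang, ``Coded caching with full heterogeneity: Exact capacity of the two-user/two-file case,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{DD} Y.~Deng and M.~Dong, ``Memory-rate tradeoff for caching with uncoded placement under nonuniform file popularity,'' arXiv:2011.08122, 2020.
\bibitem{DDj} Y.~Deng and M.~Dong, ``Memory-rate tradeoff for caching with uncoded placement under nonuniform random demands,'' arXiv:2103.09925, 2021.
\bibitem{DO} H.~Ding and L.~Ong, ``An improved caching scheme for nonuniform demands and its optimal allocation,'' in \emph{Proc. IEEE ICCC}, 2017.
\bibitem{Edm} J.~Edmonds, ``Optimum branchings,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, pp.~233--240, 1967.
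\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{CFL} Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, 2016.
\bibitem{SDL} K.~Shanmugam, A.~G. Dimakis, and M.~Langberg, ``Local graph coloring and index coding,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{IZY} A.~M. Ibrahim, A.~A. Zewail, and A.~Yener, ``Coded caching for heterogeneous systems: An optimization perspective,'' arXiv:1810.08187, 2018.
\end{thebibliography}

\end{document}
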